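\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ent}{Ent}

\title{\bf The Optimal Dimension of Mode-wise Tensor Random Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A mode-wise projection compresses a tensor of order $N$ by applying one matrix to each mode. We determine, up to an absolute constant factor, the total dimension it needs to preserve the squared distances between $n$ tensors within a factor $e^{\pm t}$, $t\le1$, with probability $1-n^{-\beta}$. For large $n$ this dimension is $(4(1+\beta)Nt^{-2}\log n)^N$. It is attained by independent matrices with Achlioptas entries, and no other distribution does better by more than a constant factor. With $\beta=0$, the formula also holds for matrices chosen after seeing the data. Earlier bounds left a factor exponential in $N$ undetermined, and the usual union bound over pairs cannot remove it, since it necessarily produces $2+\beta$ in place of $1+\beta$. The proof combines an information-theoretic maximal inequality for pairs with a decomposition of the mode-wise Gram matrices of a sum of two tensors. The result corrects the mode-wise Johnson--Lindenstrauss inequality of Casarin, Craiu and Wang and gives its sharp form.
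\end{abstract}

\section{Introduction}
Random projection is a standard way to reduce the cost of inference with many covariates. It rests on the Johnson--Lindenstrauss (JL) lemma (Johnson and Lindenstrauss, 1984). In the version of Achlioptas (2003), a random matrix with $(4+2\beta)(\epsilon^2/2-\epsilon^3/3)^{-1}\log n$ rows preserves all squared distances between $n$ points within $1\pm\epsilon$, with probability $1-n^{-\beta}$. The proof controls one pair with failure probability of order $n^{-2-\beta}$ and sums over the pairs. Burr et al.\ (2018) showed that its constant for one pair is asymptotically optimal. Larsen and Nelson (2016) showed that the order $\epsilon^{-2}\log n$ is needed even by data-dependent linear maps, and Jain (2026) settled the order for very small $\epsilon$.

In this paper the data are tensors, and each mode is projected by its own matrix. The output is again a tensor, of size $q_1\times\cdots\times q_N$, so a low-rank model can be fitted to it. Casarin et al.\ (2025) build a Bayesian tensor regression on this map. Their main concentration result (Theorem~2) states that a total dimension $q(N)=q_1\cdots q_N$ of about $(4+2\beta)(3^N-1)\epsilon^{-2}\log n$ suffices. As we explain below, this statement is false for every $N\ge2$. Our aim is to find the dimension that is actually required.

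Mode-wise embeddings were analysed by Iwen et al.\ (2021). The best valid bound for arbitrary point sets that we know of is $q_j\ge CN\epsilon^{-2}\log n$ in every mode, with an unspecified $C$. It follows from the composition rule of Ahle et al.\ (2020) and a union bound, and is stated for Gaussian matrices by Ma and Solomonik (2022, Theorem~3.1). It specifies $q(N)$ only up to a factor $C^N$. The tensorized projections of Rakhshan and Rabusseau (2020) and Beretta and Musco (2026) have independent rows and return vectors, so their bounds concern different maps.

Our contributions are: i) a JL inequality for mode-wise projections whose leading constant is half of what a union bound can give, for large $N$ and small $\beta$; ii) a strict gain over the union bound at every order $N\ge2$, for small $\beta$ and $\epsilon$; iii) lower bounds for all mode-wise maps, including data-dependent ones, which match the total dimension up to a factor independent of $N$. The reason for the gain is geometric. The tensors that fluctuate most are close to rank one, and the $\binom n2$ differences of $n$ tensors cannot all be unrelated tensors of rank one.

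Section~\ref{sec:proj} introduces the projection and states the JL inequality. Section~\ref{sec:opt} gives the lower bounds and the optimal dimension. Section~\ref{sec:num} compares the constants, and Section~\ref{sec:concl} concludes. All proofs are in Appendix~\ref{app}.

\section{A Mode-wise Random Projection}\label{sec:proj}
\subsection{Preliminaries}
We identify $\R^{p_1\times\cdots\times p_N}$ with $\R^{p_1}\otimes\cdots\otimes\R^{p_N}$. For vectors, matrices and tensors, $\ip\cdot\cdot$ is the entrywise inner product and $\|\cdot\|$ is its norm. The operator norm is $\|\cdot\|_\op$, and $\times_j$ is the $j$-mode product. A \emph{mode-wise map} has the form $\mathcal X\mapsto\mathcal X\times_1G_1\cdots\times_NG_N$ with $G_j\in\R^{q_j\times p_j}$. We write
\[
q(N)=\prod_{j=1}^Nq_j,\qquad \Lambda=\sum_{j=1}^N\frac1{q_j},\qquad \lambda=\max_j\frac1{q_j}.
\]

\begin{definition}
A map $f$ is a $t$-embedding of a set $\mathbb X$ if, for all $\mathcal U,\mathcal V\in\mathbb X$,
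\[
e^{-t}\|\mathcal U-\mathcal V\|^2\le\|f(\mathcal U)-f(\mathcal V)\|^2\le e^{t}\|\mathcal U-\mathcal V\|^2 .
\]
\end{definition}
With $t=\log(1+\epsilon)$ this implies the usual inequalities with factors $1\pm\epsilon$. Up to a rescaling of $f$, those inequalities are equivalent to the case $t=\operatorname{artanh}\epsilon$. In both cases $t\sim\epsilon$ as $\epsilon\to0$.

\subsection{Tensor random projection}
Fix $\psi\ge1$. Let all entries of $H_j\in\R^{q_j\times p_j}$, $j=1,\ldots,N$, be independent, equal to $\pm\sqrt\psi$ with probability $1/(2\psi)$ each and to $0$ otherwise. The projection of Casarin et al.\ (2025) is
\begin{equation}\label{eq:f}
f(\mathcal X)=q(N)^{-1/2}\,\mathcal X\times_1H_1\cdots\times_NH_N .
\end{equation}
Put $\nu=\max\{2,\psi-1\}$, so that $\nu=2$ for the usual choices $\psi\le3$.

\begin{example}
Let $N\ge2$ and $q_1=1$. The tensor $(\mathbf e_1+\mathbf e_2)\otimes\mathbf e_1\otimes\cdots\otimes\mathbf e_1$ is mapped to zero whenever the first two entries of $H_1$ sum to zero. This has probability $(1-1/\psi)^2+1/(2\psi^2)\ge1/3$, however large $q_2,\ldots,q_N$ are.
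\end{example}
Thus no condition on $q(N)$ alone implies a JL inequality. The proof of Theorem~2 in Casarin et al.\ (2025) treats the entries of $f(\mathcal X)$ as independent, whereas they share rows of the $H_j$. Balancing the $q_j$ does not repair that statement: by Theorem~\ref{thm:lower} below, $q(N)$ must grow like $\log^Nn$.

\subsection{Projection properties}
The next theorem is our main result. It makes no assumption on the tensors or on their sizes $p_j$.

\begin{theorem}[Sharp JL inequality for mode-wise projection]\label{thm:upper}
There is a constant $C$, depending only on $\psi$, with the following property. Let $\beta>0$, $t,\eta\in(0,1]$ and $\log n\ge C(N/\eta)^{20}$. Assume that
\begin{equation}\label{eq:cond}
\Lambda+\Xi+Ct\lambda\le\frac{(1-\eta)\,t^2}{2\nu(1+\beta)\log n},
\qquad\text{where}\quad \Xi=\frac{24\Lambda\lambda}{4\Lambda+17\lambda}<6\lambda .
\end{equation}
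Then, for every set $\mathbb X$ of $n$ tensors, the map \eqref{eq:f} is a $t$-embedding of $\mathbb X$ with probability at least $1-n^{-\beta}$.
\end{theorem}

For $\psi\le3$ and $q_1=\cdots=q_N=q$, condition \eqref{eq:cond} reads
\begin{equation}\label{eq:bal}
q\ge\frac{4(1+\beta)(N+c_N+Ct)}{(1-\eta)\,t^2}\log n,\qquad c_N=\frac{24N}{4N+17}.
\end{equation}
Note that $c_N<6$ for all $N$, and $c_N<N$ for all $N\ge2$.

\begin{remark}\label{rem:union}
The usual union bound needs a failure probability $O(n^{-2-\beta})$ for every fixed tensor. When $p_j\ge\log^2n$, Lemma~\ref{lem:anti} shows that this forces $q\ge(4-o(1))(2+\beta)Nt^{-2}\log n$, whatever the law of the matrices. Hence \eqref{eq:bal} improves on every such argument once $(1+\beta)(c_N+Ct)<N$ and $\eta$ is small.
\end{remark}

\section{Optimality}\label{sec:opt}
We now allow arbitrary matrices, which may depend on each other or on the data.

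\begin{theorem}[Lower bounds for all mode-wise maps]\label{thm:lower}
Fix $N\ge1$ and $t,\beta,\eta>0$. Let $n$ be sufficiently large and $p_j\ge\log^2n$ for all $j$.
\begin{itemize}
\item[i.] Suppose that a random mode-wise map with given $q_1,\ldots,q_N$, and any joint law of its matrices, is a $t$-embedding of each set of $n$ tensors with probability at least $1-n^{-\beta}$. Then $4(1+\beta)\Lambda\log n\le(1+\eta)t^2$.
\item[ii.] There is a set of $n$ tensors all of whose mode-wise $t$-embeddings satisfy $4\Lambda\log n\le(1+\eta)t^2$.
\end{itemize}
\end{theorem}

For $\beta>0$, let $\mathcal Q_\beta$ be the least $q(N)$ for which a random map as in part i exists. Let $\mathcal Q_0$ be the least number such that every set of $n$ tensors has a mode-wise $t$-embedding with $q(N)\le\mathcal Q_0$. In the latter case both the matrices and their sizes may depend on the set.

\begin{corollary}[Optimal total dimension]\label{cor}
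There is an absolute constant $C$ such that, for fixed $N\ge1$, $t\in(0,1]$ and $\beta\ge0$, as $n\to\infty$ with $p_j\ge\log^2n$,
\[
1-o(1)\le\frac{\mathcal Q_\beta}{\big(4(1+\beta)Nt^{-2}\log n\big)^N}\le e^{6+Ct}.
\]
The upper bound is attained by \eqref{eq:f} with $\psi=1$ or $\psi=3$.
\end{corollary}

\section{Numerical Illustrations}\label{sec:num}
Table~\ref{tab} evaluates the coefficient of $t^{-2}\log n$ in the common mode size $q$, in the limit $n\to\infty$ followed by $\beta,\eta,t\to0$. Its last row is the factor by which Theorem~\ref{thm:upper} reduces the total dimension, relative to the best that a union bound could give. The gain is slight for matrices and grows like $2^N$.

\begin{table}[h]
\centering
\caption{Asymptotic constants for equal mode sizes and $\psi\le3$.}\label{tab}
\begin{tabular}{lccccc}
\toprule
Order $N$ & 2 & 3 & 5 & 10 & 20\\
\midrule
Limit of the union bound, $8N$ & 16 & 24 & 40 & 80 & 160\\
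Theorem~\ref{thm:upper}, $4(N+c_N)$ & 15.7 & 21.9 & 33.0 & 56.8 & 99.8\\
Lower bound, $4N$ & 8 & 12 & 20 & 40 & 80\\
\midrule
Reduction of $q(N)$ & 1.04 & 1.31 & 2.63 & 30.5 & $1.26\times10^4$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:concl}
The worst-case distortion of a mode-wise projection is governed by $\sum_j1/q_j$. When no mode dominates this sum, preserving all distances between $n$ tensors costs, to leading order, no more than preserving $n$ norms. Independent sparse matrices of equal height are within an absolute factor of the best mode-wise compression in worst-case total dimension.

Two questions remain open. We do not determine the best coefficient of $\lambda$ in \eqref{eq:cond}, which matters for small $N$. Also, our lower limit on $n$ is far beyond practical sample sizes, and we have not tried to optimize it.

\appendix
\numberwithin{equation}{section}
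\section{Proofs of the results}\label{app}
\subsection{Proof of Theorem~\ref{thm:upper}}
In this subsection the constants in $O(\cdot)$ depend only on $\psi$, and tensors are written in lower case. Let $\rho_j(u)=U_{(j)}U_{(j)}^\top$, where $U_{(j)}$ is the mode-$j$ unfolding of $u$. This matrix has trace $\|u\|^2$, and $\ip u{u\times_jM}=\ip M{\rho_j(u)}$. Put $\Delta_j=H_j^\top H_j/q_j-I$, so that
\[
\|f(u)\|^2=\Big\langle u,\bigotimes_j(I+\Delta_j)\,u\Big\rangle .
\]
A \emph{feature} is a tuple $\Phi=(\Phi_1,\ldots,\Phi_N)$ of symmetric $p_j\times p_j$ matrices, and $Z(\Phi)=\sum_j\ip{\Delta_j}{\Phi_j}$. We write $\|\cdot\|_r$ for the $L^r$ norm of a random variable. All projections onto subspaces are orthogonal, and $P^\perp=I-P$. We need four lemmas.

\begin{lemma}\label{lem:mgf}
There is $c_0\in(0,1]$, depending only on $\psi$, such that for symmetric $K$ with $\|K\|\le c_0q_j$,
\[
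\log\E e^{\ip{\Delta_j}K}\le\frac{\nu\|K\|^2}{2q_j}\Big(1+\frac{\|K\|}{c_0q_j}\Big).
\]
Moreover, $\|\ip{\Delta_j}K\|_r=O(\sqrt{r/q_j}\,\|K\|)$ for all square $K$ and $2\le r\le q_j$.
\end{lemma}
\begin{proof}
The variable $\ip{\Delta_j}K$ is the mean of $q_j$ independent copies of $X=h^\top Kh-\operatorname{tr}K$, where $h$ is a row of $H_j$. We have $\E X=0$ and $\E X^2=2\|K\|^2+(\psi-3)\sum_iK_{ii}^2\le\nu\|K\|^2$. The Hanson--Wright inequality (Rudelson and Vershynin, 2013) gives $\Prob(|X|>s\|K\|)\le2e^{-c\min(s^2,s)}$ with $c=c(\psi)>0$. Hence $\E|X|^m\le m!\,O(\|K\|)^m$, and expanding $\E e^{X/q_j}$ proves the first claim. For the second, symmetrize $K$, scale it to norm $c_0\sqrt{rq_j}$, and use $|x|^r\le r^r(e^x+e^{-x})$.
\end{proof}

The next lemma replaces the union bound. Features indexed by pairs normally pay twice their variance. The lemma removes the factor two for a feature that is nearly determined by each of its two indices separately. We use the mutual-information bound on selection bias of Russo and Zou (2016) and Xu and Raginsky (2017), together with a conditionally independent copy, a device familiar from Zhang and Yeung (1998).

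\begin{lemma}\label{lem:pair}
Let $\theta,\gamma'>0$ be such that
\begin{equation}\label{eq:subg}
\log\E e^{\theta Z(K)}\le\theta\gamma'\sum_j\|K_j\|^2/q_j\qquad\text{whenever }\max_j\|K_j\|\le5 .
\end{equation}
Let $(\phi^a)_{a\in\mathcal I}$ be a finite family of features. For $a,b\in\mathcal I$, let $\mathcal F_{ab}$ be a set of at most $m$ features with $\max_j\|\Phi_j\|\le1$. With probability at least $1-\delta$, for all $a,b$ and $\Phi\in\mathcal F_{ab}$,
\[
|Z(\Phi)|\le\frac1\theta\log\frac{2^{N+1}m|\mathcal I|}\delta
+\gamma'\sum_j\frac{1+\min\{1,\frac32\|\Phi_j-\phi^a_j\|^2+\frac32\|\Phi_j-\phi^b_j\|^2\}}{q_j}.
\]
\end{lemma}
\begin{proof}
Fix a sign for $Z$, say $+$, and one of the two terms in each minimum. There are $2^{N+1}$ such choices. Let $\mathcal E$ be the event that the resulting inequality fails for some triple. It suffices to show $\Prob(\mathcal E)\le2^{-N-1}\delta$, so assume $\Prob(\mathcal E)>0$ and put $\ell=-\log\Prob(\mathcal E)$. On $\mathcal E$, select a violating triple $(a,b,\Phi)$ as a function of $H=(H_1,\ldots,H_N)$. From now on, expectations, entropies $\Ent$ and mutual informations $\mathsf I$ are taken conditionally on $\mathcal E$.

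For a discrete variable $Y$, consider the product of the unconditioned law of $H$ and the law of $Y$. The relative entropy of $(H,Y)$ with respect to it is $\mathsf I(Y;H)+\ell$. The Donsker--Varadhan inequality and \eqref{eq:subg} therefore give, for any feature $K=K(Y)$ with $\max_j\|K_j\|\le5$,
\begin{equation}\label{eq:dv}
\E Z(K)\le\frac{\mathsf I(Y;H)+\ell}\theta+\gamma'\sum_j\frac{\E\|K_j\|^2}{q_j}.
\end{equation}
Let $\mathsf E_a$ and $\mathsf E_b$ be the conditional expectations given $a$ and given $b$. They are projections in $L^2$. Put
\[
S=\tfrac12(\mathsf E_a\mathsf E_b\mathsf E_a+\mathsf E_b\mathsf E_a\mathsf E_b),\qquad\Gamma=2\Phi-S\Phi,\qquad\Psi=2\Phi-S\Gamma .
\]
Then $\|\Gamma_j\|\le3$ and $\|\Psi_j\|\le5$ pointwise. We apply \eqref{eq:dv} three times.
\begin{itemize}
\item[1.] Take $Y=(a,b,\Phi)$ and $K=\Psi$. Here $\mathsf I(Y;H)\le\Ent(a,b)+\log m$.
\item[2.] Given $H$, draw $a'$ from the conditional law of $a$ given $b$. Take $Y=a'$, and let $K$ be the function $\mathsf E_a\mathsf E_b\Gamma$ evaluated at $a'$. Then $\mathsf I(a';H)=\mathsf I(a;b)$, $\E[K\mid H]=\mathsf E_b\mathsf E_a\mathsf E_b\Gamma$, and $\E\|K_j\|^2=\E\ip{\Gamma_j}{\mathsf E_b\mathsf E_a\mathsf E_b\Gamma_j}$.
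\item[3.] Do the same with $a$ and $b$ exchanged.
\end{itemize}
Add the three inequalities with weights $\frac12,\frac14,\frac14$. Since $\frac12\Psi+\frac12S\Gamma=\Phi$ and $\Ent(a,b)+\mathsf I(a;b)=\Ent(a)+\Ent(b)\le2\log|\mathcal I|$, we obtain
\begin{equation}\label{eq:three}
\E Z(\Phi)\le\frac{\log(m|\mathcal I|)+\ell}\theta+\gamma'\sum_j\frac{\E\ip{\Phi_j}{g(S)\Phi_j}}{q_j},
\end{equation}
where
\[
g(s)=\tfrac12(2-2s+s^2)^2+\tfrac12s(2-s)^2=1+\frac{1-s}{1+s}\Big(1+\frac{s^3(1-s)}2\Big).
\]
On $[0,1]$ we have $g\le2$, so the $j$th numerator in \eqref{eq:three} is at most $2$.

For a second bound, let $R=\mathsf E_a+\mathsf E_b-I$, a self-adjoint contraction. From $R\mathsf E_a=\mathsf E_b\mathsf E_a$ and $R\mathsf E_b=\mathsf E_a\mathsf E_b$ we get $S=\frac12R^2(I+R)$. For $x\in[-1,1]$ and $s=\frac12x^2(1+x)$,
\[
\frac{1-s}{1+s}=(1-x)\,\frac{2+2x+x^2}{2+x^2+x^3}\le\frac75(1-x),
\]
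because $7x^3+2x^2-10x+4=(x-\frac35)^2(7x+\frac{52}5)+\frac{32-5x}{125}>0$. Also $s^3(1-s)/2\le27/512<1/14$. Hence $g(S)\preceq I+\frac32(I-R)$. Conditional expectation is the best $L^2$ approximation, so
\begin{align*}
\E\ip{\Phi_j}{(I-R)\Phi_j}&=\E\|\Phi_j-\mathsf E_a\Phi_j\|^2+\E\|\Phi_j-\mathsf E_b\Phi_j\|^2\\
&\le\E\|\Phi_j-\phi^a_j\|^2+\E\|\Phi_j-\phi^b_j\|^2 .
\end{align*}
In each mode, insert into \eqref{eq:three} the bound corresponding to the term fixed at the start. Comparison with the expectation of the violated inequality gives $\ell>\log(2^{N+1}/\delta)$.
\end{proof}

The third lemma is deterministic. It passes from rank-one tensors to the sum of two tensor product subspaces, at a total cost of at most six modes.

\begin{lemma}\label{lem:geom}
Let $A_j,B_j$ be subspaces of $\R^{p_j}$, and put $D_j(x)=\dist(x,A_j)^2+\dist(x,B_j)^2$. Let $M_j$ be symmetric, $T\in\R$ and $\kappa\ge0$. Suppose that, for all unit vectors $x_1,\ldots,x_N$,
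\begin{equation}\label{eq:hyp}
\sum_j\ip{x_j}{M_jx_j}\le
\begin{cases}
T&\text{if all }x_j\in A_j\text{ or all }x_j\in B_j,\\
T+\kappa\sum_jq_j^{-1}\min\{1,3D_j(x_j)\}&\text{always.}
\end{cases}
\end{equation}
Then $\sum_j\ip{M_j}{\rho_j(u)}\le T+\kappa\Xi$ for every unit tensor $u\in\bigotimes_jA_j+\bigotimes_jB_j$.
\end{lemma}
\begin{proof}
Take principal vectors (Bj\"orck and Golub, 1973). These are orthonormal bases $(\xi_{j,i})_i$ of $A_j$ and $(\xi'_{j,i})_i$ of $B_j$ with $\ip{\xi_{j,i}}{\xi'_{j,i'}}=c_{j,i}1_{\{i=i'\}}$ and $c_{j,i}\in[0,1]$. Pad the shorter basis with zero vectors, whose coefficients are taken to be zero. Write
\[
u=\sum_{\mathbf i}y_{\mathbf i}\bigotimes_j\xi_{j,i_j}+\sum_{\mathbf i}z_{\mathbf i}\bigotimes_j\xi'_{j,i_j},\qquad\mathbf i=(i_1,\ldots,i_N).
\]
Regard $c_j=c_{j,i_j}$ as a function of $\mathbf i$, and put $\pi_j=\prod_{m\ne j}c_m$ and $\pi_{jk}=\prod_{m\notin\{j,k\}}c_m$. For a function $w$ of $\mathbf i$, let $[w]_y=\sum_{\mathbf i}w(\mathbf i)y_{\mathbf i}^2$, and define $[w]_z$ likewise.

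For each value of the indices other than $i_j$, consider the fibres $\mathbf y=\sum_{i_j}y_{\mathbf i}\xi_{j,i_j}\in A_j$ and $\mathbf z=\sum_{i_j}z_{\mathbf i}\xi'_{j,i_j}\in B_j$. Summing over these values,
\[
\rho_j(u)=\sum\big(\mathbf y\mathbf y^\top+\mathbf z\mathbf z^\top+\pi_j(\mathbf y\mathbf z^\top+\mathbf z\mathbf y^\top)\big).
\]
Let $k$ maximize $[\pi_k]_y$ and let $l$ maximize $[\pi_l]_z$. Since $[\pi_j]_y\le[\pi_k]_y\le[\pi_{jk}]_y$, some convex combination $w_j$ of $\pi_j$ and $\pi_{jk}$ has $[w_j]_y=[\pi_k]_y$. It does not depend on $i_j$, and $\pi_j\le w_j\le\pi_{jk}\le1$. Similarly choose $w_j'$ between $\pi_j$ and $\pi_{jl}$ with $[w_j']_z=[\pi_l]_z$. Then
\begin{equation}\label{eq:split}
\rho_j(u)=\sum(1-w_j)\mathbf y\mathbf y^\top+\sum(1-w_j')\mathbf z\mathbf z^\top+\sum_{x\in\mathcal L_j}xx^\top,
\end{equation}
where the list $\mathcal L_j$ contains, for each pair of fibres, the three vectors
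\[
\sqrt{\pi_j}\,(\mathbf y+\mathbf z),\qquad\sqrt{w_j-\pi_j}\;\mathbf y,\qquad\sqrt{w_j'-\pi_j}\;\mathbf z .
\]
The three sums in \eqref{eq:split} have traces $\mu_A=[1-\pi_k]_y$, $\mu_B=[1-\pi_l]_z$ and $\mu=1-\mu_A-\mu_B$. None of these depends on $j$. For each sum with positive trace, draw one of its vectors in every mode with probability proportional to squared length, normalize it, and average \eqref{eq:hyp}. Adding the results with weights $\mu_A,\mu_B,\mu$ gives
\[
\sum_j\ip{M_j}{\rho_j(u)}\le T+\kappa\sum_j\frac{e_j}{q_j},\qquad e_j=\sum_{x\in\mathcal L_j}\min\{\|x\|^2,3D_j(x)\}.
\]

Clearly $e_j\le\mu$. Next, $D_j(\mathbf y+\mathbf z)=D_j(\mathbf y)+D_j(\mathbf z)$ and $D_j(\mathbf y)=\sum_{i_j}(1-c_j^2)y_{\mathbf i}^2$, and similarly for $\mathbf z$. Thus
\[
e_j\le3(a_j+b_j),\qquad a_j=2[w_j(1-c_j)]_y,\quad b_j=2[w_j'(1-c_j)]_z .
\]
We have $\sum_{j\ne k}\pi_{jk}(1-c_j)\le1-\pi_k$. Indeed, for independent trials with success probabilities $(c_j)_{j\ne k}$, the two sides are the probabilities of exactly one and of at least one failure. Hence $\sum_{j\ne k}a_j\le2\mu_A$, and likewise $\sum_{j\ne l}b_j\le2\mu_B$. We claim that
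\begin{equation}\label{eq:total}
\sum_je_j\le\tfrac74\mu+6(1-\mu).
\end{equation}
If $k=l$, this follows from $e_k\le\mu$. If $k\ne l$, it suffices to show $e_k+e_l\le\frac74\mu+3(a_l+b_k)$. Put $\delta_A=[\pi_k-\pi_l]_y$ and $\delta_B=[\pi_l-\pi_k]_z$.
\begin{itemize}
\item Suppose $\delta_A\le\mu/8$. Since $w_k=\pi_k$ and $\pi_kc_k=\pi_lc_l$, we have $a_k=2[\pi_l(1-c_l)]_y+2\delta_A\le a_l+\mu/4$. Now use $e_k\le3(a_k+b_k)$ and $e_l\le\mu$. The case $\delta_B\le\mu/8$ is symmetric.
\item Suppose $\delta_A,\delta_B>\mu/8$. The vectors of the third kind in $\mathcal L_k$ have total squared length $\delta_B$ and contribute at most $3b_k$ to $e_k$. The others contribute at most $\mu-\delta_B$. So $e_k\le\frac78\mu+3b_k$, and symmetrically $e_l\le\frac78\mu+3a_l$.
\end{itemize}
This proves \eqref{eq:total}. Therefore $\sum_je_j/q_j\le\min\{\Lambda\mu,\lambda(6-\frac{17}4\mu)\}$. The two linear functions of $\mu$ have slopes of opposite signs and cross at height $\Xi$.
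\end{proof}

The last lemma shows that directions in which $\rho_j(u)$ is small can be ignored, even when their total mass is large.

\begin{lemma}\label{lem:trunc}
Let $u$ be a unit tensor and let $\Pi_j$ be fixed projections with $\|\Pi_j^\perp\rho_j(u)\Pi_j^\perp\|_\op\le\sigma$. If $r\ge2$ is an integer with $r\lambda\le c_0$ and $r\Lambda\le2$, then
\[
\Big\|\,\|f(u)\|^2-\Big\langle u,\bigotimes_j(I+\Pi_j\Delta_j\Pi_j)u\Big\rangle\Big\|_r=O\Big(\sqrt{Nr\Lambda(\sigma+1/r)}\Big).
\]
\end{lemma}
\begin{proof}
Replace the factors one at a time. The $j$th difference equals $\ip{u'}{(\Delta_j\otimes G)u''}$, where $u'=u\times_j\Pi_j^\perp$ and $u''=u\times_j(I+\Pi_j)$. Here $G$ acts on the other modes and is independent of $\Delta_j$. Its factors are positive semidefinite, each being $I+\Delta_m$ or $I+\Pi_m\Delta_m\Pi_m$.

Apply the square roots of these factors successively to a fixed unit tensor $x$. Each step multiplies the squared norm by $1+\ip{\Delta_m}K\le e^{\ip{\Delta_m}K}$, where $\|K\|\le1$ and $K$ is determined by the earlier steps. Lemma~\ref{lem:mgf} gives $\E\ip x{Gx}^r\le e^{\nu r^2\Lambda}$. By Cauchy--Schwarz, $\|\ip x{Gx'}\|_r\le e^{2\nu}$ for all fixed unit $x,x'$.

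Take singular value decompositions along mode $j$, say $u'=\sum_i\sqrt{\sigma_i}\,v_i\otimes x_i$ and $u''=\sum_m\sqrt{\sigma_m'}\,v_m'\otimes x_m'$. Then $\sigma\ge\sigma_1\ge\sigma_2\ge\cdots$, $\sum_i\sigma_i\le1$ and $\sum_m\sigma_m'\le4$. The $j$th difference is $\ip{\Delta_j}K$ for a matrix $K$ independent of $\Delta_j$, with
\[
\|K\|^2=\sum_{i,m}\sigma_i\sigma_m'\ip{x_i}{Gx_m'}^2 .
\]
Split the indices $i$ into consecutive blocks $J$ of length $r$. The unit sphere of $\operatorname{span}\{x_i:i\in J\}$ has a $\frac12$-net of at most $5^r$ points. So $(\sum_{i\in J}\ip{x_i}{Gx_m'}^2)^{1/2}$ has $L^r$ norm at most $10e^{2\nu}$. The largest $\sigma_i$ of a block is at most the mean over the preceding block, which gives $\sum_J\max_{i\in J}\sigma_i\le\sigma+1/r$. By Minkowski's inequality, $\|K\|^2$ has $L^{r/2}$ norm $O(\sigma+1/r)$. Now apply Lemma~\ref{lem:mgf} conditionally on $G$, and use $\sum_jq_j^{-1/2}\le\sqrt{N\Lambda}$.
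\end{proof}

\subsubsection{Completion of the proof}
Put
\[
L=(1+\beta)\log n,\quad\theta=2L/t,\quad\gamma=\nu L/t,\quad\tau=\gamma\lambda,\quad\delta=n^{-\beta}/4 .
\]
Condition \eqref{eq:cond} becomes
\begin{equation}\label{eq:budget}
\gamma(\Lambda+\Xi)+Ct\tau\le(1-\eta)t/2 .
\end{equation}
In particular $\gamma\Lambda\le t/2$, $L\Lambda\le t^2/4$, $\tau\le\min\{t,1/C\}$, $L\lambda\le t\tau$ and $\theta\lambda\le\tau$. For large $C$, Lemma~\ref{lem:mgf} gives \eqref{eq:subg} with $\gamma'=(1+O(\tau))\gamma$. Set
\[
k=\lceil8/\eta\rceil,\qquad\zeta=1/\lceil C_1N/\eta^2\rceil,\qquad d=22\zeta^{-5}.
\]
We take $C_1$ large in terms of $\psi$, and then $C$ large in terms of $C_1$ and $\psi$. The constants in $O(\cdot)$ depend on neither $C_1$ nor $C$. Since $\log n\ge C(N/\eta)^{20}$, both $Nd^2/\log n$ and $Nd\log(3/\zeta)/(\eta\log n)$ are as small as we wish.

\medskip\noindent\textit{Step 1: a short list of tensors.}
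The distance oracle of Thorup and Zwick (2005) gives the following. To each point $x$ of an $n$-point metric space one can assign a subset $\mathbb B(x)$, its bunch and pivots, with $\sum_x|\mathbb B(x)|=O(kn^{1+1/k})$. These subsets are such that, for all $x,x'$, some $w\in\mathbb B(x)\cap\mathbb B(x')$ satisfies $\dist(x,w)+\dist(w,x')\le(2k-1)\dist(x,x')$.

Apply this to $\mathbb X$, and let $\mathbb Y$ consist of the normalized nonzero tensors $x-w$ with $w\in\mathbb B(x)$. Then $|\mathbb Y|=O(kn^{1+1/k})$. Every normalized difference $u$ of two distinct points of $\mathbb X$ has a representation
\begin{equation}\label{eq:rep}
u=\alpha y+\alpha'z,\qquad y,z\in\mathbb Y,\quad|\alpha|+|\alpha'|\le2k .
\end{equation}

\medskip\noindent\textit{Step 2: uniform bounds on rank-one tensors.}
For $y\in\mathbb Y$, let $A_j(y)$ be the span of the first $\min\{d,p_j\}$ eigenvectors of $\rho_j(y)$, ordered by decreasing eigenvalue. For a pair $y,z\in\mathbb Y$, write $A_j=A_j(y)$ and $B_j=A_j(z)$, with projections $P_j$ and $Q_j$. Let $W_j=A_j+B_j$, and let $\bar\Delta_j$ be the compression of $\Delta_j$ to $W_j$.

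Consider the sphere of features $K$ supported on the $W_j$ with $\sum_j\|K_j\|^2/q_j=L$. On it $\|K_j\|/q_j\le\sqrt{L\lambda}\le c_0$, so $\log\E e^{Z(K)}\le\nu L$. The sphere has a net of relative precision $\frac12$ with at most $5^{4Nd^2}\le n$ points, and there are at most $n^3$ pairs $y,z$. The maximum of $Z$ on the sphere is $(L\sum_jq_j\|\bar\Delta_j\|^2)^{1/2}$. By Markov's inequality, with probability at least $1-\delta$ all pairs satisfy $\sum_jq_j\|\bar\Delta_j\|^2=O(L)$. Consequently
\begin{equation}\label{eq:crude}
\sum_j\|\bar\Delta_j\|=O(t),\qquad\sum_j\|\bar\Delta_j\|^2=O(t\tau).
\end{equation}

Fix $\zeta$-nets of the unit balls of all the spaces $A_j(y)$ and $W_j$. An index $a\in\mathcal I$ consists of a tensor $y\in\mathbb Y$ and one net point $x_j\in A_j(y)$ for each $j$. Its feature is $\phi^a=(x_jx_j^\top)_j$. Form $\mathcal F_{ab}$ in the same way from the nets of the corresponding $W_j$. Then $|\mathcal I|\le|\mathbb Y|(3/\zeta)^{Nd}$ and $m\le(3/\zeta)^{2Nd}$, so
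\[
\theta^{-1}\log(2^{N+1}m|\mathcal I|/\delta)\le\theta^{-1}(1+\eta/4)L=(\tfrac12+\tfrac\eta8)t .
\]
With probability at least $1-2\delta$, the conclusion of Lemma~\ref{lem:pair} holds and $|Z(\phi^a)|\le(\frac12+\frac\eta8)t+\gamma'\Lambda$ for all $a$. The latter bound follows from \eqref{eq:subg} and a union bound over $\mathcal I$.

Given $x_j\in W_j$ with $\|x_j\|\le1$, approximate $x_j$, $P_jx_j$ and $Q_jx_j$ by net points. By \eqref{eq:crude} and $\gamma'\Lambda=O(t)$, this changes both sides of these inequalities by $O(\zeta t)$. For $\|x\|\le1$ and a projection $P$,
\[
\|xx^\top-Pxx^\top P\|^2=\|x\|^4-\|Px\|^4\le2\|P^\perp x\|^2 .
\]
Hence, with probability at least $1-3\delta$, the following holds for all pairs $y,z$. Both bounds in \eqref{eq:hyp} are valid for $(\bar\Delta_j)_j$ and for $(-\bar\Delta_j)_j$, for all $x_j$ in the unit balls of the $W_j$, with
\begin{equation}\label{eq:T}
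\kappa=\gamma',\qquad T=\big(\tfrac12+\tfrac\eta8+O(\zeta)\big)t+\gamma'\Lambda .
\end{equation}
We work on this event in Steps 3 and 4.

\medskip\noindent\textit{Step 3: reduction to two product subspaces.}
Fix $u$ and a representation \eqref{eq:rep}. The principal vectors split $W_j$ into orthogonal planes and lines, each containing one basis vector of $A_j$ and one of $B_j$. In each plane, rotate the vector of $B_j$ so that the angle is rounded down to a multiple of $\zeta$. This gives a subspace $B_j'\subset W_j$ whose projection satisfies $\|Q_j'-Q_j\|_\op\le\zeta$. On planes with the same rounded angle, $P_j$ and $Q_j'$ act by the same pair of $2\times2$ matrices, and where the angle is zero they coincide. So the unital algebra they generate on $W_j$ has dimension at most $4(1+\pi/(2\zeta))\le11/\zeta$.

Let $V_j\subset W_j$ be the smallest subspace that is invariant under this algebra and contains the first $\min\{\zeta^{-2},p_j\}$ eigenvectors of $\rho_j(y)$ and of $\rho_j(z)$. Then $\dim V_j\le22\zeta^{-3}=\zeta^2d$. Its projection $\Pi_j$ is not random and commutes with $P_j$ and $Q_j'$. By \eqref{eq:rep},
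\begin{equation}\label{eq:flat}
\|\Pi_j^\perp\rho_j(u)\Pi_j^\perp\|_\op\le(2k\zeta)^2 .
\end{equation}
Put $\tilde A_j=A_j+V_j^\perp$ and $\tilde B_j=B_j'+V_j^\perp$. The projections onto their orthogonal complements are $\Pi_jP_j^\perp$ and $\Pi_jQ_j'^\perp$. Since $\|P_j^\perp\rho_j(y)P_j^\perp\|_\op\le1/d$, we have $\|y\times_j\Pi_jP_j^\perp\|^2\le\dim V_j/d\le\zeta^2$. In the same way $\|z\times_j\Pi_jQ_j'^\perp\|\le2\zeta$. Project $y$ onto $\bigotimes_j\tilde A_j$ and $z$ onto $\bigotimes_j\tilde B_j$ in \eqref{eq:rep}, and normalize. This gives a unit tensor
\[
v\in\bigotimes_j\tilde A_j+\bigotimes_j\tilde B_j,\qquad\|u-v\|=O(kN\zeta)=O(\eta/C_1).
\]
Let $M_j=\Pi_j\Delta_j\Pi_j$. For a unit vector $x$ we have $\ip x{M_jx}=\ip{\Pi_jx}{\bar\Delta_j\Pi_jx}$, $\dist(x,\tilde A_j)=\dist(\Pi_jx,A_j)$ and $\dist(x,\tilde B_j)=\dist(\Pi_jx,B_j')$. As in Step 2, passing from $B_j'$ to $B_j$ costs $O(\zeta t)$. Thus $(M_j)_j$ and $(-M_j)_j$ satisfy \eqref{eq:hyp} for the subspaces $\tilde A_j,\tilde B_j$, with parameters of the form \eqref{eq:T}.

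\medskip\noindent\textit{Step 4: from the sum to the product.}
By \eqref{eq:crude}, $\|M_j\|=O(\sqrt{t\tau})$. This is $O(t)$, and it is at most $\frac12$ for large $C$. For $s\in[0,1]$, put $S_j=I+sM_j$, $v_s=(\bigotimes_jS_j^{1/2})v$ and $F(s)=\|v_s\|^2$. Then
\[
F(0)=1,\qquad F'(s)=\sum_j\ip{S_j^{-1}M_j}{\rho_j(v_s)} .
\]
Every unit vector has the form $x'=S_j^{1/2}x/\|S_j^{1/2}x\|$ with $\|x\|=1$. For such a vector,
\[
\big|\ip{x'}{S_j^{-1}M_jx'}-\ip x{M_jx}\big|\le2\|M_j\|^2,\qquad
\dist(x',S_j^{1/2}\tilde A_j)^2\le(1+O(t))\dist(x,\tilde A_j)^2,
\]
and likewise for $\tilde B_j$. So Lemma~\ref{lem:geom} applies to $\pm(S_j^{-1}M_j)_j$ and the subspaces $S_j^{1/2}\tilde A_j$, $S_j^{1/2}\tilde B_j$. It gives
\[
|F'(s)|/F(s)\le T+O(t\tau)+(1+O(t))\gamma'\Xi .
\]
Recall that $\gamma'=(1+O(\tau))\gamma$, $\gamma\Lambda\le t/2$, $\gamma\Xi\le6\tau$ and $\tau\le t$. Integrating in $s$ and using \eqref{eq:budget},
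\begin{equation}\label{eq:F}
|\log F(1)|\le\big(\tfrac12+\tfrac\eta8+O(\zeta)\big)t+\gamma(\Lambda+\Xi)+O(t\tau)\le(1-\eta/4)t .
\end{equation}

\medskip\noindent\textit{Step 5: return to $f$.}
Take $r=\lceil4L\rceil$, so that $r\Lambda\le\frac54t^2$ and $r\lambda\le c_0$. Apply Lemma~\ref{lem:trunc} with \eqref{eq:flat}, and then Markov's inequality. Outside an event of probability $n^2e^{-r}\le\delta$, every normalized difference $u$ satisfies
\[
\Big|\|f(u)\|^2-\Big\langle u,\bigotimes_j(I+M_j)u\Big\rangle\Big|=O\big(t\sqrt N(k\zeta+L^{-1/2})\big).
\]
By \eqref{eq:crude}, $\|\bigotimes_j(I+M_j)-I\|_\op=O(t)$. Since $u$ and $v$ are unit tensors, replacing $u$ by $v$ in the quadratic form costs $O(t\eta/C_1)$. Altogether $|\|f(u)\|^2-F(1)|\le\eta t/12$ for large $C_1$ and $C$. By \eqref{eq:F} and $t\le1$, the number $F(1)$ lies in $[e^{-t},e^t]$ at distance at least $\eta t/(4e)>\eta t/12$ from both endpoints. Hence $\|f(u)\|^2\in[e^{-t},e^t]$ for all $u$, with probability at least $1-4\delta=1-n^{-\beta}$. \qed

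\subsection{Proof of Theorem~\ref{thm:lower}}
By restricting to coordinate subspaces, we may take all $p_j$ equal to $p=\lceil\log^2n\rceil$. Let $\omega=\omega_1\otimes\cdots\otimes\omega_N$, where the $\omega_j$ are independent and uniform on the unit sphere of $\R^p$. The next lemma applies in each mode the separation of length and direction used by Kane et al.\ (2011) and Burr et al.\ (2018).

\begin{lemma}\label{lem:anti}
Fix $N$ and $s,\alpha,\eta>0$, and let $n$ be sufficiently large. If $G=\bigotimes_jG_j$ with $\operatorname{rank}G_j\le q_j$ and $4\alpha\Lambda\log n\ge(1+\eta)s^2$, then $\Prob(|\log\|G\omega\|^2|>s)\ge n^{-\alpha}$.
\end{lemma}
\begin{proof}
We may assume $G\ne0$. Let $\mathcal J=\{j:q_j\le\log^{3/2}n\}$ and $\Lambda'=\sum_{j\in\mathcal J}1/q_j$, so that $\Lambda'=(1-o(1))\Lambda$. Write $\omega_j=g_j/\|g_j\|$ with $g_j$ standard Gaussian. For $j\in\mathcal J$, take a projection $P_j$ of rank $q_j$ with $G_j=G_jP_j$, and put $X_j=\log(\|P_jg_j\|^2/q_j)$. Then
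\begin{equation}\label{eq:dec}
\log\|G\omega\|^2=\sum_{j\in\mathcal J}X_j+Y-\sum_{j\in\mathcal J}\log(\|g_j\|^2/p).
\end{equation}
Here $Y$ depends only on the directions of the $P_jg_j$, $j\in\mathcal J$, and on the $\omega_j$, $j\notin\mathcal J$. It is therefore independent of the $X_j$.

By Stirling's formula, $X_j$ has density at least $c\exp(-q_jJ(x)/2)$, where $c>0$ is absolute and $J(x)=e^x-1-x$. Fix $s<s''<s'<s\sqrt{1+\eta}$. Put $s_j=s'/(q_j\Lambda')$ and $m_j=\log(s_j/\sinh s_j)$. Then
\[
J(m_j\pm s_j)=s_j\coth s_j-1+\log\frac{\sinh s_j}{s_j}\le\frac{s_j^2}3+\frac{s_j^2}6=\frac{s_j^2}2 .
\]
By convexity this bound holds on all of $[m_j-s_j,m_j+s_j]$. We have $\sum_{j\in\mathcal J}s_j=s'$ and $s_j\ge s'/(N\log^{3/2}n)$. So each of the two events $\pm\sum_{j\in\mathcal J}(X_j-m_j)\ge s''$ has probability at least
\[
\prod_{j\in\mathcal J}c\,(1-s''/s')\,s_j\,e^{-q_js_j^2/4}\ge n^{-o(1)}e^{-s'^2/(4\Lambda')}\ge2n^{-\alpha}.
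\]
Given $Y$, use the event whose sign agrees with that of $Y+\sum_{j\in\mathcal J}m_j$. The last sum in \eqref{eq:dec} exceeds $(s''-s)/2$ in absolute value with probability exponentially small in $p$, hence $o(n^{-\alpha})$. All the estimates are uniform in $G$.
\end{proof}

\noindent\textit{Part i.} Suppose the conclusion fails. Then Lemma~\ref{lem:anti} applies to every realization of the map, with $s=t$, some fixed $\alpha\in(1,1+\beta)$ and a smaller $\eta$. Let $\mathbb X$ consist of $0$ and $n-1$ independent copies of $\omega$. Each realization fails on $\mathbb X$ with probability at least $1-(1-n^{-\alpha})^{n-1}\ge n^{1-\alpha}/2>n^{-\beta}$. By Fubini's theorem the same bound holds for the random map and some fixed $\mathbb X$, a contradiction.

\medskip\noindent\textit{Part ii.} We follow the net argument of Larsen and Nelson (2016). Fix $\alpha<1$ and $s>t$ with $\alpha(1+\eta)t^2>s^2$. Let $\mathbb X$ consist of $0$, the $p^N$ coordinate tensors, and $n-1-p^N\ge n/2$ independent copies of $\omega$. Replacing $G_j$ by $(G_j^\top G_j)^{1/2}$ makes each matrix square, of rank at most $q_j$, and changes no distance. A $t$-embedding of $\mathbb X$ has $0<\prod_j\|G_j\|^2\le e^tp^N$. So we may rescale its factors to have $0<\|G_j\|^2\le e^tp$.

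Let $\mathcal G$ be the set of tuples of $p\times p$ matrices that obey these norm bounds and $4\log n\sum_j1/\operatorname{rank}G_j>(1+\eta)t^2$. It contains a $1/n$-net with $\exp(O(Np^2\log n))$ points. By Lemma~\ref{lem:anti}, a given net point satisfies $|\log\|G\omega\|^2|\le s$ for all the copies with probability at most $\exp(-n^{1-\alpha}/2)$. Hence there is a realization of $\mathbb X$ on which every net point violates this inequality. Moving from an element of $\mathcal G$ to a nearest net point changes $\|G\omega\|$ by at most $N(e^tp)^{(N-1)/2}/n=o(1)$. As $s>t$, no element of $\mathcal G$ is a $t$-embedding of this set. \qed

\subsection{Proof of Corollary~\ref{cor}}
The inequality of arithmetic and geometric means gives $q(N)\ge(N/\Lambda)^N$. The lower bound therefore follows from Theorem~\ref{thm:lower}. For the upper bound with $\beta>0$, take the least $q$ satisfying \eqref{eq:bal} with $\eta$ small, and use the strict inequality $(1+(c_N+Ct)/N)^N<e^{6+Ct}$. For $\mathcal Q_0$, apply the same argument with a sufficiently small $\beta>0$, since a positive probability of success gives an embedding. \qed

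\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Achlioptas, D. (2003). Database-friendly random projections: Johnson--Lindenstrauss with binary coins. \emph{J. Comput. System Sci.} 66, 671--687.
\item Ahle, T. D., Kapralov, M., Knudsen, J. B. T., Pagh, R., Velingker, A., Woodruff, D. P. and Zandieh, A. (2020). Oblivious sketching of high-degree polynomial kernels. \emph{SODA}. arXiv:1909.01410.
\item Beretta, L. and Musco, C. (2026). A tight analysis of Khatri--Rao oblivious subspace embeddings. arXiv:2608.28094.
\item Bj\"orck, \AA. and Golub, G. H. (1973). Numerical methods for computing angles between linear subspaces. \emph{Math. Comp.} 27, 579--594.
\item Burr, M., Gao, S. and Knoll, F. (2018). Optimal bounds for Johnson--Lindenstrauss transformations. arXiv:1803.05350.
\item Casarin, R., Craiu, R. and Wang, Q. (2025). Compressed Bayesian tensor regression. arXiv:2510.01861.
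\item Iwen, M. A., Needell, D., Rebrova, E. and Zare, A. (2021). Lower memory oblivious (tensor) subspace embeddings with fewer random bits: modewise methods for least squares. \emph{SIAM J. Matrix Anal. Appl.} 42. arXiv:1912.08294.
\item Jain, V. (2026). The sharp dimension bound in the Johnson--Lindenstrauss lemma. arXiv:2608.13782.
\item Johnson, W. B. and Lindenstrauss, J. (1984). Extensions of Lipschitz mappings into a Hilbert space. \emph{Contemp. Math.} 26, 189--206.
\item Kane, D. M., Meka, R. and Nelson, J. (2011). Almost optimal explicit Johnson--Lindenstrauss families. \emph{RANDOM}, 628--639.
\item Larsen, K. G. and Nelson, J. (2016). The Johnson--Lindenstrauss lemma is optimal for linear dimensionality reduction. \emph{ICALP}. arXiv:1411.2404.
\item Ma, L. and Solomonik, E. (2022). Cost-efficient Gaussian tensor network embeddings for tensor-structured inputs. arXiv:2205.13163.
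\item Rakhshan, B. T. and Rabusseau, G. (2020). Tensorized random projections. \emph{AISTATS}.
\item Rudelson, M. and Vershynin, R. (2013). Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electron. Commun. Probab.} 18.
\item Russo, D. and Zou, J. (2016). Controlling bias in adaptive data analysis using information theory. \emph{AISTATS}.
\item Thorup, M. and Zwick, U. (2005). Approximate distance oracles. \emph{J. ACM} 52, 1--24.
\item Xu, A. and Raginsky, M. (2017). Information-theoretic analysis of generalization capability of learning algorithms. \emph{NeurIPS}.
\item Zhang, Z. and Yeung, R. W. (1998). On characterization of entropy function via information inequalities. \emph{IEEE Trans. Inform. Theory} 44, 1440--1452.
\end{list}

\end{document}
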